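# THE SHARE SIZE OF RATIONAL SECRET SHARING AND FAIR COIN TOSSING WITHOUT SIMULTANEOUS CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We ask how much information a non-interactive dealer must hand out to make reconstruction fair when messages cannot be exchanged simultaneously. Let G measure how strongly a coalition prefers to learn the secret while someone else fails to. We show that in an information theoretic m-out-of-n rational secret sharing scheme that resists coalitions of size m−1, every share has entropy Ω(G). The bound holds for approximate equilibria and for any number of rounds. We give an asynchronous protocol that matches it: for a fixed number of players, a fixed equilibrium slack and a uniform ℓ-bit secret with 2^ℓ ≥ 16G, the optimal share size is Θ(ℓ+G).*

*The lower bound comes from an attack that gives one of two players sole possession of the secret with probability Ω(1/h) when the shares have h bits. Polynomial time schemes that beat this bound against polynomial time cheaters exist if and only if one-way functions exist.*

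*We then consider malicious players. Information theoretic two-party coin tossing with bias ε, where a cheater may choose her target after seeing her share, needs shares of worst-case total length Θ(1/ε). Thus Cleve's lower bound remains true with the number of rounds replaced by the number of bits dealt.*

## 1. INTRODUCTION

### 1.1. Background

In rational secret sharing, introduced by Halpern and Teague [2], each player wants to learn the secret and would rather that others did not. Opening Shamir shares [17] then fails, since the last speaker can keep her share. The usual remedy is to hide the decisive round among many fake ones. The more a player gains from learning the secret alone, the more fake rounds are needed.

With cryptography, all these rounds can be generated from a short key [4]. Without it, the known schemes store them in the shares. Moses and Pandu Rangan [1] build on Kol and Naor [3] to give an information theoretic scheme for asynchronous broadcast. It has $O(1/\beta)$ expected rounds and expected share size $O(\frac1\beta\log\frac1\beta)$, where $\beta$ shrinks as the temptation to cheat grows. They point out that one deterrent costing a linear number of rounds can be replaced by a logarithmic number of authentication bits, and they ask for further savings in communication.

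This suggests a basic question. Could *all* of the fairness be bought with a logarithmic number of dealt bits? Lower bounds on rounds do not answer it, because players with short shares can talk for as long as they like, using their private coins. Nor do the usual attacks, which only stop early. The majority of many public coin flips needs no dealer and is nearly unbiased against a player who can only stop.

### 1.2. Our results

We show that the answer is no, and we determine the cost. Throughout, the channel does not allow simultaneous exchange.

**A lower bound for every number of rounds.** Suppose that two players reconstruct a secret which neither can guess well alone, and that their shares have mutual information $I$. Then one of them can, with probability $\Omega(1/(I+1))$, obtain the secret while the other does not (Theorem 2). Let $G=(U^+-U^-)/(U-U^-)$ be the utility ratio of Definition 3.3. It follows that each share of an approximately rational scheme that resists coalitions of size $m-1$ has entropy $\Omega(G)$.

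**A matching protocol.** For a uniform $\ell$-bit secret with $2^\ell\ge16G$, we give an $\eta$-rational scheme with shares of
$$O\big(n\ell+n\log n\cdot G\log(4/\eta)\big)$$
bits (Theorem 1). It resists coalitions of size $m-1$, needs no honest players, and runs over asynchronous point-to-point links. As in [4], a player may revise her output as messages arrive. For fixed $n$ and $\eta$, the optimal share size is therefore $\Theta(\ell+G)$.

**The assumption needed to do better.** For two polynomial time players, the lower bound can be beaten exactly when one-way functions exist (Theorem 3).

**Coin tossing.** Suppose that two computationally unbounded players are dealt at most $h$ bits in total and then toss a common coin. One of them can call the coin after seeing her share and bias the other's output towards her call by $\Omega(1/h)$. This holds for any number of rounds and is tight (Theorem 4).

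### 1.3. Organization

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the protocol and Section 5 the lower bound. Sections 6 and 7 add cryptographic primitives and malicious players. Section 8 lists open questions. Two proofs for Section 7 are in the appendices.

## 2. RELATED WORK

In [3], Kol and Naor show that shares from a bounded domain rule out exact equilibria for two players. They also give information theoretic schemes with unbounded shares. In [5], Asharov and Lindell show that a two-player scheme must depend on the utilities. Our lower bound gives the rate at which the shares must grow with the utilities, even when the equilibrium has constant slack.

In [4], Fuchsbauer, Katz and Naccache obtain short shares from verifiable random functions. The construction in Theorem 3 is their protocol with commitments in place of those functions. The schemes of [1,6] use honest players, and the scheme of [7] treats single deviators among at least three players. Our lower bound applies whenever two permitted coalitions cover the participants. Unlike [1,3,7], we do not claim that our protocol remains an equilibrium after every history.

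In [8], Cleve proves that $T$-round coin tossing has bias $\Omega(1/T)$. Moran, Naor and Segev [9] match this bound, and Gordon and Katz [10] use hidden decisive rounds for more general functions. With a dealer, the protocol of [9] authenticates each round separately and takes $O(\frac1\varepsilon\log\frac1\varepsilon)$ bits for bias $\varepsilon$. There are lower bounds on the setup needed for oblivious transfer [15] and on the input length of on-line primitives that are complete for fairness [11]. We know of no earlier lower bound of order $1/\varepsilon$ on the setup needed for fairness.

We borrow several techniques. Tracking what a player would output if her partner stopped cooperating comes from [8]. Attacks that sample continuations of a transcript appear in [13], and their link to one-way functions rests on [12]. The decrease of mutual information under public discussion is standard in key agreement [14]. Our tags combine check vectors [18] with Toeplitz hashing [19], in the spirit of stream authentication [23]. Lemma 3 uses Burkholder's method of special functions [16].

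## 3. DEFINITIONS AND ASSUMPTIONS

### 3.1. Definitions

Information is measured in bits.

**Definition 3.1**: In an *m-out-of-n scheme*, $2\le m\le n$, a dealer shares a uniform secret $S\in\{0,1\}^\ell$ so that any $m-1$ shares are independent of $S$. Any known set of at least $m$ *participants* may run the reconstruction protocol. The *error* is the largest probability that some participant fails to output $S$ when all follow the protocol.

**Definition 3.2**: A coalition pools its shares and outputs one guess, while the other participants follow the protocol. It *wins* if its guess is $S$ and at least one other participant does not output $S$.

**Definition 3.3**: A coalition has utility $U^+$ if it wins, $U$ if everyone outputs $S$, and $U^-$ if its guess is wrong, where $U^+\ge U>U^-$. We normalize these to $G$, $1$ and $0$, so that $G=(U^+-U^-)/(U-U^-)$. For two players, $G$ is $1/c_0$ in the notation of [1]. A scheme is *$\eta$-rational* if no coalition of at most $m-1$ participants can raise its expected utility by more than $\eta$ by deviating.

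**Definition 3.4**: In a *coin tossing protocol*, two players receive shares and output $a,b\in\{-1,1\}$. The *agreement* is $\mathbb E[ab]$ in an honest run. A cheater calls a value $c\in\{-1,1\}$ after seeing her share and before any message is sent. The *bias* is the supremum, over cheaters on either side, of the expected product of $c$ and the honest player's output.

The call must be allowed to depend on the share. Otherwise the dealer could simply hand the coin to both players.

### 3.2. Assumptions

1. The dealer is honest and leaves after dealing. Players have private coins and, except in Section 6, unlimited computing power.
2. The network is asynchronous, and a coalition may schedule the deliveries. It cannot alter messages between other players. Our protocols need neither private links nor broadcast. Our lower bounds allow both, and also hold in synchronous networks where a cheater may rush.
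3. Each player keeps a current output, and the last value she writes counts, as in [4].
4. An honest run ends after finitely many messages with probability one. The number and length of the messages need not be bounded.

## 4. OUR PROTOCOL

The secret is masked by a hidden index $r$. The players first open the masked secret and then open a stream of symbols, one per round. The stream is divided into *trials*, and trial $k$ tests whether $r=k$. A false trial is the word
$$0^{j-1}\,1\,0^{j},\qquad\text{chosen with probability }2^{-j},\quad j\ge1 .$$
The true trial consists of zeros and never ends. Each player's output assumes that the current trial is the true one.

A long run of zeros makes a coalition confident that it has the secret. To mislead the others it must then forge a 1 and escape detection for equally many further rounds. Our tags test each old forgery afresh in every round, so their length need not grow with $G$.

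Set $\beta=1/(16G)$, $R=\lceil16G\ln(4/\eta)\rceil$ and $N=8R$. Put
$$\pi_k=\frac{\beta(1-\beta)^{k-1}}{1-(1-\beta)^R}\quad(1\le k\le R),\qquad \pi_k=0\quad(k>R).$$
Let $F$ be a field of size $q$ with $n<q\le2n$. Let $F'$ be the smallest binary field of size at least $\max(2^\ell,3n^2G/\eta)$.

Table 1. Dealer's protocol

> - **Create the stream.** Draw $r$ from $\pi$. Draw $R$ independent false trials, and redraw them all if their total length exceeds $N$. The stream $z_1,z_2,\dots$ consists of the first $r-1$ of these trials followed by zeros.
> - **Stage 1 information.** Shamir-share $(S+r)\bmod2^\ell$ over $F'$ with threshold $m$. For each ordered pair of players $(i,j)$, give $j$ uniform $u,v\in F'$, and give $i$ the tag $ux+v$ on her share $x$.
> - **Stage 2 information.** Shamir-share each of $z_1,\dots,z_N$ over $F$ with threshold $m$. Write $x_{i,t}$ for player $i$'s share of $z_t$. For each ordered pair $(i,j)$, give $j$ fresh uniform $u_0,\dots,u_{N-1},v_1,\dots,v_N\in F$. Give $i$ the tags
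> $$v_t+\sum_{s\le t}u_{t-s}\,x_{i,s},\qquad t=1,\dots,N.$$

Table 2. Player $i$'s reconstruction protocol

> - **Exchange.** In stage 1, and then in rounds $1,\dots,N$ of stage 2, send the current share and its tag to every other participant. Wait for all their messages for this step, counting only the first from each. Then check the tags against the shares received so far. If a check fails, stop for good. Otherwise the step is *completed*: interpolate its value from the shares of the $m$ lowest-numbered participants.
> - **Parse.** If the first nonzero symbol of a trial is its $j$-th, that trial ends after $2j$ symbols.
> - **Output.** Once stage 1 is completed, the current output is the masked secret minus $k$, modulo $2^\ell$, where $k-1$ trials have ended so far.

**Protocol Analysis**

The protocol reveals a list of candidates early. As in Definition 3.3, only the final guess carries utility.

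**Theorem 1.** *Let $0<\eta\le1$ and $2^\ell\ge16G$. The scheme above is an $\eta$-rational m-out-of-n scheme with error zero. Each player stores and sends $O(n\ell+n\log n\cdot G\log(4/\eta))$ bits.*

**Proof** We establish four things.

1. Secrecy, correctness and the size bound hold.
2. A forgery is detected quickly.
3. A coalition's chance of winning is at most $12\mu$, for a quantity $\mu$ defined below.
4. Its risk of a wrong guess cancels this gain.

For (1), any $m-1$ players hold uniform Shamir shares, independent keys, and tags that are either determined by these or masked by pads they lack. In an honest run exactly $r-1$ trials end. A share contains $O(n)$ elements of $F'$ and $O(nN)$ elements of $F$.

Now fix a coalition and its strategy, including its schedule. Call the other participants *outsiders*. We modify the experiment so that the dealer never redraws and a false stage 1 share is always rejected. A redraw means that $4R$ fair coins show fewer than $R$ heads, which has probability at most $e^{-R/2}\le\eta/(3G)$. A false stage 1 share is accepted with probability at most $n^2/|F'|\le\eta/(3G)$. Utilities lie in $[0,G]$, so it suffices to bound the utility in the modified experiment by $1+\eta/3$.

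Let $\tau$ be the first round that some outsider either never completes or completes with a false share. Put $\tau=N+1$ if there is no such round. Define $L\ge0$ so that $\tau-1+L$ is the largest number of rounds completed by an outsider.

For (2), we claim that for every $f$,
$$\Pr(L\ge f\mid r,z,\tau)\le q^{2-f}.\tag{1}$$
Suppose $L\ge f\ge2$, with $f$ an integer. Then every outsider completes round $\tau$, so some outsider $j$ accepts a false share from some player $i$ in that round. Fix such a pair at the moment when the last outsider completes round $\tau$. Player $j$ has not yet checked round $\tau+1$, and he must go on to complete round $\tau+f-2$.

The pads make the true tags independent of the keys $u_0,u_1,\dots$. In round $\tau+d$, the check compares the change that $i$ made to her tag with $\sum_{s}u_{\tau+d-s}e_s$, where $e_s$ is the change she made to her share in round $s$. This sum contains the term $u_de_\tau$ with $e_\tau\ne0$, and $u_d$ has influenced nothing so far. Each of these $f-2$ checks therefore passes with conditional probability $1/q$. This proves (1).

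For (3), let $J$ and $J'$ be the indices of the trials of the true stream that contain rounds $\tau$ and $\tau+L$. Then $J\le J'\le\min(r,J+L)$. Let $D$ be the number of rounds of trial $J$ before round $\tau$.

The masked secret is uniform and independent of $(r,z)$. Hence the coalition's guess amounts to a guess $\hat r$ for $r$ modulo $2^\ell$. Until an outsider sends a message of round $t+1$, the run can be simulated from $z_1,\dots,z_t$ and independent randomness. Also, no outsider sends a message of round $t+2$ before all outsiders complete round $t$. Consequently, given $(r,z)$:

- the probability that $\tau=t$ depends only on $z_1,\dots,z_{t+1}$;
- the probability that $\tau+L=t$ and that $\hat r$ has a given value depends only on $z_1,\dots,z_t$.

Let $\Pr^0$ and $\mathbb E^0$ refer to the same strategy run on an endless sequence of false trials. Put $\mu=\mathbb E^0\pi_J$. Given $r=k$, a prefix of the stream containing $j$ symbols of trial $k$ is at most $2^j$ times as likely as under $\Pr^0$. It is equally likely if $j=0$.

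**Case 1: $J=r$.** If $D=d\ge1$, an outsider can be wrong only by seeing trial $r$ end, and this requires $L\ge d+2$. By (1), some outsider is wrong with conditional probability at most $q^{-d}$. That bound is trivially valid for $d=0$ too. Thus
$$\Pr(J=r,\text{ some outsider is wrong})\le\sum_{k,d}\pi_k\,2^{d+2}q^{-d}\,{\Pr}^0(J=k,D=d)\le4\mu .$$

**Case 2: $J<r=J'$.** Here $L\ge r-J$, and the first $\tau+1$ symbols include at most one from trial $r$. Since $\pi$ is nonincreasing, this case has probability at most
$$\sum_{k}\sum_{e\ge1}2\pi_{k+e}\,{\Pr}^0(J=k)\min(1,q^{2-e})\le6\mu .$$

**Case 3: $J'<r$.** No symbol of the true trial is opened, so
$$\Pr(J'<r,\ \hat r\equiv r)=\mathbb E^0\sum_{k>J',\ k\equiv\hat r}\pi_k\le\frac{\mu}{1-(1-\beta)^{2^\ell}}\le2\mu .$$

Together, the three cases give $\Pr(\text{win})\le12\mu$.

For (4), the event $J\le k-2$ has the same probability given $r=k$ as under $\Pr^0$. Using $(1-\beta)^R\le\eta/4$, we get
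$$\Pr(J<r)\ge\mathbb E^0\sum_{k\ge J+2}\pi_k\ge\frac{(1-\beta)^2}{\beta}\,\mu-\frac\eta3\ge14G\mu-\frac\eta3 .$$
By Cases 2 and 3, the coalition is wrong with probability at least $14G\mu-8\mu-\eta/3$. Its expected utility is therefore
$$1+(G-1)\Pr(\text{win})-\Pr(\text{wrong})\le1+\eta/3 .\qquad\square$$

## 5. THE LOWER BOUND

We study two players $A$ and $B$ with shares $X$ and $Y$. They alternate messages $M_1,\dots,M_T$ and then output $a$ and $b$.

This covers the networks of Section 3.2. Split the participants into two sides, schedule the sides alternately, and take the output of one fixed member as the output of each side. In a synchronous network, place $A$'s message first in each round; a cheating $B$ may see it by rushing. If there is no bound on the number of messages, cut the protocol after $T$ of them, and let each side output what it would if the other fell silent. An attack on the cut protocol is an attack on the original. The extra error tends to zero as $T$ grows, and our bounds do not involve $T$.

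In this section and the next we include the private coins in $X$ and $Y$. This makes the players deterministic and does not change $I=I(X;Y)$.

**Ghosts.** A *ghost* $\Gamma$ draws the next message from a distribution that depends only on the transcript so far. It needs no share, so a cheater can hand over to it at any time. We call it *$\zeta$-accurate* if, with probability at least $1-\zeta$, an honest run satisfies
$$\Gamma(M_t\mid M_{<t})\ge\Big(1-\frac1{2T}\Big)\Pr(M_t\mid M_{<t})\quad\text{for all }t .$$
The *exact ghost* uses $\Pr(M_t\mid M_{<t})$, and acts arbitrarily on transcripts of probability zero. It is $0$-accurate.

**Favourites.** Let $\alpha_t(v)$ be the probability that $A$ outputs $v$ if she continues from $(X,M_{\le t})$ against the ghost. It does not change when she speaks.

A *tracker* for $A$ runs at time $0$ and after each message she receives, and may use coins of its own. It names $v$ only if $\alpha_t(v)\ge2/3$, and always does so if $\alpha_t(v)\ge3/4$. The value named most recently is her *favourite*. A *switch* is a time when she acquires her first favourite or changes it. Let $N_A$ be her number of switches. We make the same definitions for $B$.

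We show that the players can afford only $O(I+1)$ switches, and that one of these is a good moment to cheat.

**Lemma 1.** *For a $\zeta$-accurate ghost and every integer $K\ge1$, an honest run satisfies*
$$\Pr(N_A>K)+\Pr(N_B>K)\le\frac{2(I+5)}K+2\zeta .$$

**Proof** First let $A$ play against the ghost from the start. Then each $\alpha_t(v)$ is a martingale. After a switch to $v$, another switch requires $1-\alpha_t(v)$ to rise from at most $1/3$ to at least $2/3$. By the maximal inequality, this has conditional probability at most $1/2$. So against the ghost, $N_A>K$ has probability at most $2^{-K}$.

To transfer this to an honest run, put
$$\Lambda_A=\prod_{t:\ B\text{ speaks}}\frac{\Pr(M_t\mid X,M_{<t})}{\Pr(M_t\mid M_{<t})},\qquad I_A=\mathbb E\log_2\Lambda_A=\sum_{t:\ B\text{ speaks}}I(X;M_t\mid M_{<t}).$$
When $B$ speaks, $M_t$ is a function of $(Y,M_{<t})$, and so
$$I(X;Y\mid M_{<t})=I(X;M_t\mid M_{<t})+I(X;Y\mid M_{\le t}).$$
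Summing this identity and its counterpart for $A$'s messages gives $I_A+I_B\le I$.

The variable $\Lambda_A$ is the likelihood ratio of $A$'s honest view to her view against the exact ghost. Since $x\log_2(1/x)\le1$, the negative part of $\log_2\Lambda_A$ has mean at most $1$. Markov's inequality gives $\Pr(\Lambda_A>2^{K/2})\le2(I_A+1)/K$.

Outside this event and the exceptional event of probability $\zeta$, a view is at most $2\cdot2^{K/2}$ times as likely in an honest run as against $\Gamma$. Therefore
$$\Pr(N_A>K)\le2^{1-K/2}+\frac{2(I_A+1)}K+\zeta\le\frac{2I_A+5}K+\zeta .$$
Adding the same bound for $B$ finishes the proof. $\square$

In *attack $(A,k)$*, player $A$ follows the protocol until her $k$-th switch. She then outputs her favourite and lets the ghost write her remaining messages. Let $w_{A,k}$ be her probability of winning, and define $w_{B,k}$ likewise.

**Lemma 2.** *Suppose that $a=b=S$ with probability at least $1-\delta$ in an honest run. Suppose also that each player's favourite at time $0$ equals $S$ with probability at most $\kappa$. Then for every ghost and every $K$,*
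$$1-\delta-2\kappa\le4\sum_{k\le K}(w_{A,k}+w_{B,k})+\Pr(N_A>K)+\Pr(N_B>K).$$

**Proof** In an honest run, let $t$ be the first time at which $S$ is the favourite of either player. Such a time exists if $a=S$, because then $\alpha_T(S)=1$. It equals $0$ with probability at most $2\kappa$. If $t>0$, the receiver of $M_t$ has just switched to $S$, and $S$ is not the sender's favourite.

Let $E_{A,k}$ be the event that $t>0$, the receiver is $A$, and this is her $k$-th switch. Attack $(A,k)$ agrees with the honest run up to that switch. On $E_{A,k}$ it outputs $S$ and leaves $B$ facing the ghost. Since $S$ is not his favourite, he outputs $S$ with conditional probability less than $3/4$. Hence $\Pr(E_{A,k})\le4w_{A,k}$, and similarly for $B$.

If $t>0$ and neither player switches more than $K$ times, one of these $2K$ events occurs. $\square$

**Theorem 2.** *Consider a two-player protocol without simultaneous exchange and with any number of rounds. Suppose that both honest players output $S$ with probability at least $1-\delta$. Suppose that neither can guess $S$ from her share with probability above $\kappa$, and that $\sigma=1-\delta-2\kappa>0$. Then one of the players can win with probability at least*
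$$\frac{\sigma^2}{80\,(I(X;Y)+5)} .$$

**Proof** We may assume that $I$ is finite. Use the exact ghost and $K=\lceil4(I+5)/\sigma\rceil\le5(I+5)/\sigma$. By the two lemmas, the $2K$ winning probabilities sum to at least $\sigma/8$. So one of them is at least $\sigma/(16K)$. $\square$

**Corollary 1.** *In a $1$-rational m-out-of-n scheme with $\ell\ge3$ and error at most $1/G$, every share has entropy at least $G/960-5$. For fixed $n$ and $0<\eta\le1$, and for $2^\ell\ge16G$, the optimal share size of an $\eta$-rational scheme with error zero is $\Theta(\ell+G)$.*

**Proof** The first claim is trivial for $G<4$. Otherwise choose $m$ participants including player $i$. Let $A$ be player $i$ and let $B$ be the rest.

Following the protocol gives either side utility at most $1+G\cdot(1/G)=2$, so a deviation gives at most $3$. Neither side can therefore win with probability above $3/G$. Theorem 2 applies with $\sigma\ge1/2$ and gives $H(X)\ge I(X;Y)\ge G/960-5$.

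With error zero, every share also has entropy at least $\ell$ [20]. Theorem 1 gives the matching upper bound. $\square$

If only coalitions of size $\lceil m/2\rceil$ must be resisted, the same proof bounds the mutual information between two halves of the participants.

## 6. ADDITION OF CRYPTOGRAPHIC PRIMITIVES

An *efficient scheme* has two players and a security parameter $\lambda$. The dealer and the players run in polynomial time, and each share has $h=h(\lambda)$ bits. For all large $\lambda$, an honest run is correct with probability at least $3/4$. Every polynomial time algorithm given one share guesses the secret with probability at most $1/8$ for all large $\lambda$.

We use the following form of a theorem of Impagliazzo and Luby [12]. Suppose that one-way functions do not exist. Then for every polynomial time sampler of pairs $(u,v)$ and every polynomial $p$, there is a polynomial time algorithm $D$ such that $(u,D(u))$ is within statistical distance $1/p(\lambda)$ of $(u,v)$ for infinitely many $\lambda$.

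**Theorem 3.** *One-way functions exist if and only if there is an efficient scheme in which every polynomial time cheater wins with probability less than $1/(300(h+5))$ for all large $\lambda$.*

**Proof** Suppose first that one-way functions do not exist. Apply the quoted theorem to $u=(t,M_{<t})$ and $v=M_t$, with $t$ uniform and $p=\lambda T^2$. This gives an efficient ghost.

Given the past, the accuracy inequality fails at step $t$ with probability at most $2T$ times the ghost's statistical error at that step. For infinitely many $\lambda$, the expected errors sum to at most $T/p$. The ghost is then $(2/\lambda)$-accurate.

The tracker simulates $\lambda$ continuations against the ghost, and names $v$ if at least $0.7\lambda$ of them output $v$. By Hoeffding's inequality and a union bound over the sampled values, it violates its specification with negligible probability. For the analysis we correct these violations, which changes all probabilities negligibly.

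Now $I\le h$. Take $K=8(h+5)$. Lemmas 1 and 2 give
$$\sum_{k\le K}(w_{A,k}+w_{B,k})\ge\frac1{16}-o(1).$$
Choosing $k$ at random, one fixed player wins with probability at least $(1-o(1))/(256(h+5))$ for infinitely many $\lambda$.

Conversely, one-way functions give pseudorandom generators [21]. These give commitments that are computationally hiding and statistically binding, with an $O(\lambda)$-bit public random string [22]. Let $R=\lambda^2$, let $r$ be uniform in $\{1,\dots,R\}$, and let $S$ be a uniform $\lambda$-bit string.

Player $A$ gets a seed that generates $\lambda$-bit strings $x_1,\dots,x_{R+1}$ and commitments to them. Player $B$ gets a seed for $y_1,\dots,y_{R+1}$ and their commitments. Each player also gets:

- the public string, the mask $S\oplus x_r\oplus y_r$, and the signal $x_{r+1}\oplus y_{r+1}$;
- a private random point of $GF(2^\lambda)$, and the value at that point of the polynomial whose coefficients encode the other player's commitments.

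Thus $h=O(\lambda)$. The players exchange and check their lists of commitments. They then open one commitment per round, proceeding only after a valid opening from the other side. If $x_t\oplus y_t$ equals the signal, a player stops without changing her output. Otherwise she sets her output to the mask XORed with $x_t\oplus y_t$.

Replace the honest player's generator output by random bits. Except with negligible probability, there is no early signal and no false list or opening is accepted. Let $u$ be the last round that the honest player opens.

- If $u>r$, he outputs $S$.
- If $u<r$, his unopened $r$-th commitment hides $S$. This also gives secrecy.
- Through round $r$, hiding lets us replace the signal by an independent uniform string. The mask is uniform already, and the resulting experiment does not depend on $r$. So $u=r$ has probability at most $1/R$ plus a negligible term.

A cheater therefore wins with probability $O(\lambda^{-2})=o(1/h)$. $\square$

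## 7. ADDITION OF MALICIOUS PLAYERS

We now turn to a player who only wants to bias a coin. Theorem 2 says nothing here, since a single bit can be guessed with probability $1/2$. We replace the counting of switches by a martingale inequality. Write $\Delta g_t=g_t-g_{t-1}$.

**Lemma 3.** *Divide the steps $1,\dots,T$ into A-steps and B-steps. Let $p,g,V,e$ be bounded martingales for one filtration, with constant initial values. Suppose that $p_0=1$, $|g_t|\le p_t$, $|e_t|\le V_t$ and $p_tV_t\le K$. Suppose that $p$ moves only on A-steps and $V$ only on B-steps. Then*
$$\mathbb E\sum_{\text{A-steps}}\Delta g_t\,\Delta e_t\le V_0\Big(2+6\ln\frac K{V_0}\Big),$$
*where the right side is read as $0$ if $V_0=0$.*

The proof is in Appendix A.

**Theorem 4.** *Consider a two-player coin tossing protocol without simultaneous exchange and with any number of rounds. Suppose that its shares lie in sets $\mathcal X,\mathcal Y$ with $|\mathcal X||\mathcal Y|\le2^h$, where $h\ge1$. If it has agreement $\rho$ and bias at most $\varepsilon\in(0,1]$ against unbounded cheaters, then*
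$$\rho\le\varepsilon\Big(5+12\ln\frac{2^h}\varepsilon\Big).$$
*In particular, $h=\Omega(1/\varepsilon)$ for every fixed $\rho>0$. Conversely, agreement $1$ and bias $\varepsilon$ can be achieved with $O(1/\varepsilon)$ dealt bits and $O(1/\varepsilon)$ rounds.*

**Proof** The protocol is in Appendix B. For the lower bound, take $T$ alternating messages as in Section 5. This time the shares do not include the private coins. We proceed in three steps.

**Step 1: writing the agreement in terms of martingales.** For a partial transcript $\omega$, let $A_x(\omega)$ be the probability that $A$, holding $x$, sends her messages in $\omega$ when she receives the others. Define $B_y(\omega)$ likewise. Given the shares $(x,y)$, the probability of $\omega$ is $A_x(\omega)B_y(\omega)$.

Let $\bar A$ and $\bar B$ be the averages of these functions over uniform $x$ and $y$. Then $Q=\bar A\bar B$ is the law of the transcript when the shares are independent and uniform. Under $Q$, the processes
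$$p_t(x)=\frac{A_x(M_{\le t})}{\bar A(M_{\le t})}\le|\mathcal X|,\qquad p'_t(y)=\frac{B_y(M_{\le t})}{\bar B(M_{\le t})}\le|\mathcal Y|$$
are martingales starting at $1$. The first moves only when $A$ speaks, and the second only when $B$ speaks.

Let $\bar a(x,M)$ and $\bar b(y,M)$ be the mean outputs given the player's share and the full transcript. Put
$$g_t(x)=\mathbb E_Q[\,p_T(x)\bar a(x,M)\mid M_{\le t}],\qquad g'_t(y)=\mathbb E_Q[\,p'_T(y)\bar b(y,M)\mid M_{\le t}],$$
$$f_t(x)=\sum_y\Pr(y\mid x)\,g'_t(y),\qquad w_t(x)=\sum_y\Pr(y\mid x)\,p'_t(y).$$
Then $|g_t|\le p_t$ and $|f_t|\le w_t\le|\mathcal Y|$, and $w$ moves only when $B$ speaks.

The outputs are independent given the shares and the transcript. Hence $\rho=\sum_{x,y}\Pr(x,y)\,\mathbb E_Q[g_T(x)g'_T(y)]$. Expanding into martingale increments gives
$$\rho=\sum_x\Pr(x)\,g_0(x)f_0(x)+\Sigma_A+\Sigma_B,\tag{2}$$
where
$$\Sigma_A=\sum_x\Pr(x)\;\mathbb E_Q\sum_{t:\ A\text{ speaks}}\Delta g_t(x)\,\Delta f_t(x),$$
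and $\Sigma_B$ is the same expression with the players exchanged.

**Step 2: using the bound on the bias.** Fix $x$. Let $\varepsilon_x$ be the supremum of $|\mathbb E[b\mid X=x]|$ over all strategies of $A$. By Definition 3.4, $\sum_x\Pr(x)\varepsilon_x\le\varepsilon$.

Define $f^+$ backwards from $f^+_T=f_T$. Where $A$ speaks, take the supremum over messages of positive $Q$-probability. Where $B$ speaks, take the $Q$-average. Define $f^-$ in the same way with infima. Backward induction gives
$$-w\le f^-\le f\le f^+\le w .$$
Consider a deterministic strategy of $A$ that uses only such messages. It achieves $\mathbb E[b\mid X=x]=\sum_\omega\bar B(\omega)f_T$, where the sum is over the full transcripts that it allows. So $f_0^+$ and $f_0^-$ are the supremum and infimum of what these strategies achieve. In particular $|f_0^\pm|\le\varepsilon_x$, and the first term of (2) is at most $\varepsilon$.

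Next we build a martingale $H^+$ that starts at $f_0^+$, moves only when $B$ speaks, and satisfies $f^+\le H^+\le w$.

- When $A$ speaks, $f^+$ does not increase and $w$ is unchanged, so we keep $H^+$ fixed.
- When $B$ speaks, write $H^+_{t-1}=\theta f^+_{t-1}+(1-\theta)w_{t-1}$ with $\theta\in[0,1]$. Set $H^+_t=\theta f^+_t+(1-\theta)w_t$.

Build $H^-$ similarly, starting at $f_0^-$, with $-w\le H^-\le f^-$. Put
$$V=\tfrac12(H^+-H^-),\qquad e=f-\tfrac12(H^++H^-).$$
Then $|e|\le V\le|\mathcal Y|$ and $V_0\le\varepsilon_x$. When $A$ speaks, $V$ does not move and $\Delta e=\Delta f$.

**Step 3: applying Lemma 3.** The function $\varphi(v)=v(2+6\ln(2^h/v))$ is concave and increasing on $[0,1]$. Lemma 3 with $K=2^h$ gives
$$\Sigma_A\le\sum_x\Pr(x)\,\varphi(\varepsilon_x)\le\varphi(\varepsilon).$$
The same holds for $\Sigma_B$. By (2), $\rho\le\varepsilon+2\varphi(\varepsilon)$, which is the claimed inequality. $\square$

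## 8. CONCLUSION AND FUTURE WORK

Without simultaneous exchange, two computationally unbounded players need on the order of $1/\varepsilon$ dealt bits to reach unfairness $\varepsilon$, however long they talk. This holds both for reconstructing a secret and for tossing a coin. For reconstruction, one-way functions are necessary and sufficient to escape the bound. We leave the following questions open.

- Is the factor $\log(1/\eta)$ in Theorem 1 needed, and what is the right dependence on $n$?
- Does the bound on share size for reconstruction survive a simultaneous channel, or quantum shares?
- Does Theorem 4 hold with mutual information in place of length?

## A. PROOF OF LEMMA 3

On the set $|g|\le p$, $|e|\le V$, define
$$\Psi(p,g,V,e)=\frac{Vg^2}p+\frac{pe^2}V+6pV\ln(pV),$$
extended continuously by $0$ where $pV=0$.

**Claim 1.** *For fixed $V$ and $\theta\in\{0,1\}$, the function $\Psi-\theta ge$ is convex in $(p,g,e)$.*

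**Proof of Claim 1.** By continuity we may take $p,V>0$. Write $\gamma=g/p$ and $\nu=e/V$, both in $[-1,1]$. Every direction has the form
$$(dp,dg,de)=\big(pa,\ p(b+\gamma a),\ Vc\big)$$
for real $a,b,c$. The second derivative in this direction, divided by $pV$, is
$$2b^2+2c^2+4\nu ac+6a^2-2\theta(b+\gamma a)c .$$
We have $2b^2-2\theta bc\ge-c^2/2$ and $|4\nu-2\theta\gamma|\le6$. So the expression is at least
$$\tfrac32c^2-6|a||c|+6a^2=\tfrac32(|c|-2|a|)^2\ge0 .\qquad\blacklozenge$$

The function $\Psi$ is unchanged when $(p,g)$ and $(V,e)$ are exchanged. It is therefore also convex in $(g,V,e)$ for fixed $p$.

Let $\Psi_t=\Psi(p_t,g_t,V_t,e_t)$ and apply Jensen's inequality at each step. On a B-step, $p$ is fixed, so $\mathbb E\,\Delta\Psi_t\ge0$. On an A-step, $V$ is fixed, so
$$\mathbb E\,\Delta\Psi_t\ge\mathbb E[g_te_t-g_{t-1}e_{t-1}]=\mathbb E[\Delta g_t\Delta e_t].$$
Hence the expectation in the lemma is at most $\mathbb E\Psi_T-\Psi_0$.

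Only one of $p$ and $V$ moves at each step, so $pV$ is a martingale and $\mathbb E[p_TV_T]=V_0$. Finally,
$$\Psi_T\le p_TV_T(2+6\ln K),\qquad \Psi_0\ge6V_0\ln V_0 .$$
The lemma follows. $\blacksquare$

## B. THE PROTOCOL FOR THEOREM 4

We use the streams of Moran, Naor and Segev [9], the tags of Section 4 over $GF(8)$, and an output rule that tolerates a few forged symbols. We identify bits with $\pm1$.

The dealer picks a uniform bit $S$ and a uniform $r\in\{1,\dots,R\}$. Each player has her own stream of $2R$ bits. The bits before position $r$ are independent and uniform, and the rest equal $S$. A player holds her stream XORed with a random pad. The other player holds that pad, with tags computed as in stage 2 of Table 1. Each share has $O(R)$ bits.

The players exchange one pad bit per round, as in Table 2. A player divides the symbols she has accepted into maximal constant runs. The *score* of a run is its length minus the number of accepted symbols after it. She outputs the value of the run with the highest score, taking the latest in case of a tie. If she has accepted nothing, she outputs a random bit. In an honest run both players output $S$.

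Fix a cheater with call $c$, and let $b$ be the honest output. Define $\tau$ and $L$ as in Section 4. The proof of (1) applies with $q=8$. Given $r$, the whole interaction is independent of the first $r-1$ bits of the honest player's stream, since he uses them only for his output.

On the event $\tau+L<r$, the bit $S$ is uniform and independent of $c$. So is $b$, because the accepted symbols are uniform and the output rule commutes with complementing them. Since $\mathbb E[cS]=0$, it follows that
$$|\mathbb E[cb]|\le2\Pr(b\ne S,\ \tau+L\ge r).$$

The probability that $\tau=t$ depends only on the first $t+1$ symbols of the cheater's stream. Let $\Pr^0$ refer to the experiment in which that stream is entirely uniform. For every integer $d$,
$$\Pr(\tau-r=d)\le\frac1R\sum_{k=1}^R2^{\max(d+2,0)}\,{\Pr}^0(\tau=k+d)\le\frac{2^{\max(d+2,0)}}R .$$
We now condition on $\tau-r=d$.

**Case 1: $d\le0$.** The event $\tau+L\ge r$ requires $L\ge-d$. By (1), this has probability at most $8^{2+d}$.

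**Case 2: $d\ge1$.** By (1), $L\ge d/2$ has probability at most $64\cdot2^{-3d/2}$. Suppose instead that $L<d/2$. The run containing position $r$ has value $S$ and score at least $d-L>d/2$. Every later run has score at most $L<d/2$.

An earlier run ending at position $r-j$, with $j\ge1$, has at least $d+j-1$ symbols after it. It can be selected only if its length exceeds $3d/2+j-1$. Such a run exists with probability at most
$$\sum_{j\ge1}2^{2-3d/2-j}=4\cdot2^{-3d/2}.$$

Combining the cases,
$$|\mathbb E[cb]|\le\frac2R\Big(\sum_{d\le0}4\cdot8^{2+d}+\sum_{d\ge1}68\cdot2^{d+2-3d/2}\Big)=O(1/R).$$
Taking $R$ to be a large enough multiple of $1/\varepsilon$ completes the proof. $\blacksquare$
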